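# How Much Exploration Do Capacity Constraints Provide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Kher and Smyth (2026) assign prediction tasks to capacity-constrained agents by subtracting a virtual-queue penalty from each agent's estimated accuracy. Greedy estimates match Thompson sampling in their experiments, which they attribute to exploration induced by the constraints. We determine how much exploration the queues provide, for least squares over an arbitrary model class and an arbitrary context distribution. With the best constant penalty and any number of agents, the worst-case regret is asymptotic to an explicit constant times $T\log\log T/\log T$. With two agents and the best time-varying penalty, it is $T^{3/5}(\log N)^{2/5}$ up to logarithmic factors, where $N$ is the size of the model class. A penalty proportional to $1/t$ attains this rate, with a fixed offset added to one queue when a capacity is a unit fraction. Capacity constraints therefore make greedy learning succeed without context diversity, but no penalty schedule gives it the $\sqrt T$ rate of Thompson sampling.

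**Keywords:** Assignment policy; Greedy algorithms; Implicit exploration; Virtual queues

## 1 Introduction

A hospital that divides cases between a radiologist and a model may be unwilling to misroute a case deliberately in order to learn. It would prefer to act on its current best estimates. Without constraints this can fail permanently: an agent who looks weak on some type of case never receives that type again, so the estimate is never corrected (Slivkins, Xu and Zuo, 2025).

Wu, Kher and Smyth (2026), henceforth WKS, suggest that **capacity constraints** remove the difficulty, because every agent keeps receiving work. Their regret analysis covers exact Thompson sampling and leaves the estimation error of the greedy policy unbounded (their Appendix G, Remark (iii)). The suggestion needs an argument, since a constraint fixes how many tasks an agent receives and says nothing about which ones. We ask how much an arbitrary model learns from the queues alone, and how the queue penalty should be set when it is the only source of exploration.

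Our setting differs from earlier analyses of greedy bandits in two ways. We assume no diversity, margin or identifiability condition. We also optimize over the capacity controller and prove matching lower bounds. Our contributions are:

- For constant penalties and any number of agents, we find the optimal worst-case regret, including its leading constant (Theorem 1). The penalty that is right for Thompson sampling gives the greedy policy linear regret.
- For two agents, the main setting of WKS, we show that the optimal regret exponent over all penalty schedules is $3/5$ (Theorem 2).

## 2 Greedy Assignment under Capacity Constraints

### 2.1 Agents, Models, and Regret

There are $A\ge2$ agents with capacities $\alpha_a>0$ summing to one. Contexts $x_t$ are i.i.d. from an unknown distribution $P_X$. Assigning task $t$ to agent $a_t$ reveals a binary reward $r_t$ with conditional mean $\mu_{a_t}(x_t)$. Let $\mu^\star$ be the largest expected reward of a randomized policy that gives each agent $a$ the share $\alpha_a$. The **regret** is
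$$R_T=\mathbb E\sum_{t\le T}\big(\mu^\star-\mu_{a_t}(x_t)\big).$$

The learner has a class $\mathcal F$ of $[0,1]$-valued models $f=(f_a)_a$ that contains $\mu$. The class has **size** at most $N$ if some $N$ models approximate all its members within $1/T$ in the supremum norm. Bounded logistic models of fixed dimension have $\log N=O(\log T)$. So do trees of fixed depth over a finite set of splits. The **worst-case regret** is the supremum of $R_T$ over all $(P_X,\mathcal F,\mu)$ with size at most $N$.

We take $T\ge3$ and write $\beta=\log(NT)$. The letter $C$ denotes positive constants that depend only on $\alpha$ and may change from line to line.

### 2.2 The Greedy Queue Policy

**Definition (Greedy queue policy).** Fix a deterministic schedule $\eta_t>0$ and set $Q_1=0$. In round $t$, compute
$$\hat\mu_t\in\arg\min_{f\in\mathcal F}\sum_{s<t}\big(f_{a_s}(x_s)-r_s\big)^2,\qquad 
\phi_t(x)\in\arg\max_a\big\{\hat\mu_{t,a}(x)-\eta_tQ_{t,a}\big\}.$$
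Select $a_t=\phi_t(x_t)$. With $I_{t,a}=\mathbf 1\{a_t=a\}$, update $Q_{t+1,a}=[Q_{t,a}+I_{t,a}-\alpha_a]_+$.

We assume that the minimum is attained. Ties may be broken by any deterministic rule. For constant $\eta_t$, this is Algorithm 1 of WKS with least-squares estimates.

## 3 Learning with a Constant Penalty

**Theorem 1 (Best constant penalty).** *Fix $A$ and $\alpha$, and let $N\ge2$ satisfy $\log N=T^{o(1)}$. Put*
$$\kappa=\frac{A-1}{A\,\alpha_{\min}},\qquad v=\frac{1-\|\alpha\|_2^2}{2},\qquad \omega=\frac{\log\log T}{\log T}.$$
*The infimum of the worst-case regret over constant penalties $\eta>0$ is*
$$(1+o(1))\,v\kappa\,\frac{T\log\log T}{\log T}.$$
*It is approached with $\eta=(1+o(1))\kappa\omega$. If $\eta\le\kappa/(2\log T)$, the worst-case regret is $\Omega(T)$.*

The proof is in Appendix B. For two agents the constant $v\kappa$ is $\alpha_{\max}/2$. The last statement applies to $\eta=\sqrt{A/T}$, the choice that gives Thompson sampling its $\sqrt T$ bound in WKS.

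Here exploration comes from **runs**. If about $\kappa/\eta$ similar tasks arrive in a row, the queues send one of them to an underestimated agent. For a set of contexts of mass $\theta$, this takes about $\theta^{-\kappa/\eta}$ rounds. Meanwhile the penalty costs up to about $v\eta$ per round.

The same mechanism bounds the estimation term that WKS leave open,
$$\tilde R_T=\mathbb E\sum_{t\le T}\rho_t,\qquad \rho_t=\max_a\{\mu_a(x_t)-\eta Q_{t,a}\}-\{\mu_{a_t}(x_t)-\eta Q_{t,a_t}\}.$$

**Proposition 1 (Exploration by runs).** *Let $\eta>0$, $\zeta\in(0,1]$ and $L=\lfloor\kappa((1+\zeta)/\eta+2)\rfloor+1$. Then*
$$\tilde R_T\le C\zeta T+CL^2\beta\,(2/\zeta)^{L+4}.$$

Taking $\zeta$ to be a small power of $\beta/T$ shows that $\tilde R_T/T$ decays polynomially in $T/\beta$ for every fixed penalty.

## 4 Learning with a Penalty Schedule

Let $A=2$. Define the reward gap $\Delta=\mu_1-\mu_2$, its estimate $\hat\Delta_t$, and $D_t=Q_{t,1}-Q_{t,2}$. We allow a fixed **offset** $b\in[0,1/4]$ to be added to $Q_{t,1}$ in the selection rule. The policy then compares $\hat\Delta_t(x)$ with the **price**
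$$\lambda_t=\eta_t(D_t+b).$$
It selects agent 1 if the estimated gap is larger, and agent 2 if it is smaller. Put $b_\alpha=\alpha_{\min}/2$ if $1/\alpha_{\min}$ is an integer, and $b_\alpha=0$ otherwise.

**Theorem 2 (Best penalty schedule).** *Let $A=2$.*

*(a) With offset $b_\alpha$ and $\eta_t=T^{3/5}\beta^{2/5}/t$, the worst-case regret is at most*
$$C\,T^{3/5}\beta^{2/5}\log T.$$
*On every sample path, each agent's cumulative workload stays within $T^{2/5}+3$ tasks of its target.*

*(b) Let $2\le N\le2^{\sqrt T}$ and $T\ge C$. For every schedule and every offset, the worst-case regret is at least*
$$C^{-1}\,T^{3/5}(\log N)^{2/5}.$$

The proofs are in Appendices C and D.

Part (a) uses a second mechanism, **overshoot**. Tasks are indivisible, so the price jumps past its equilibrium by an amount of order $\eta_t$. A single task near the margin can then go to the agent who looks worse. When a capacity is a unit fraction, the jumps can land exactly on the equilibrium, and the offset prevents this from happening systematically.

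The exponent has a short heuristic explanation. A schedule whose price fluctuations cost $\tau$ can afford $\tau/\delta$ rounds at penalty $\delta$. Suppose contexts of mass $\delta$ are misjudged by $\delta$, and the other contexts fill the two capacities to within $\delta$. The price is then near the margin in only a fraction $\delta$ of those rounds. The misjudged contexts are tested about $\tau\delta$ times, while correcting the error takes $\delta^{-2}$ tests. Errors with $\delta\approx\tau^{-1/3}$ therefore survive and cost $T\delta^2$. The two costs balance at $\tau=T^{3/5}$.

**Comparison with Thompson sampling.** Part (b) allows non-monotone schedules and charges nothing for violating capacity. Its proof also gives the same bound on Bayesian regret under a prior of entropy at most $\log N$. For that prior, the corollary in Appendix G of WKS gives Thompson sampling regret $O(\sqrt{T\log N})$.

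## 5 Related Work

Work on **greedy contextual bandits** obtains fast rates for linear models with diverse or smoothed contexts (Kannan et al., 2018; Bastani, Bayati and Khosravi, 2021). For general finite classes, Slivkins, Xu and Zuo (2025) characterize failure by the existence of a "decoy" model. Our hard instances use such decoys, and our upper bounds hold in their presence.

Other sources of **implicit exploration** include random model fitting (Li et al., 2026) and KL-regularized sampling (Wang, Hong and Wang, 2026). Krishnasamy et al. (2018) show that work conservation gives free exploration when learning service rates. These papers do not address learning context-dependent expertise through workload constraints.

For **constrained bandits with explicit exploration**, square-root rates are available through inverse gap weighting (Foster and Rakhlin, 2020; Slivkins et al., 2022; Sarkar and Sinha, 2026). That rule motivated our schedule, since $\eta_t\propto1/t$ stays above a level $g$ for a time proportional to $1/g$.

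Several **proof tools** are borrowed. The quadratic drift argument is from Neely (2010), and the attraction of queues to optimal prices appears in Huang and Neely (2011). Counterfactual counts and the form of Lemma 1 are from Xu and Zeevi (2020). Separating rarely and often visited pairs is standard in reinforcement learning (e.g., Xie et al., 2023).

## 6 Discussion and Conclusion

The results have several **limitations**. They concern exact least squares with a correctly specified class, whereas WKS deploy Laplace updates and bagged trees. They are worst-case statements and do not conflict with good performance on particular datasets. The schedule depends on $T$ and $N$, and we have not shown that the offset is necessary.

**Future work** could determine the best schedule for three or more agents. It is also open whether a penalty that adapts to the observed queues can reach $\sqrt T$.

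In summary, the queues explore enough to make greedy assignment consistent on every problem considered here. The rate depends heavily on the penalty: it is barely sublinear for the best constant, and has exponent $3/5$ for the best two-agent schedule.

## Appendix A. Estimation and Queue Bounds

Let $\mathcal H_t$ be the history through round $t$, and let $\mathbb E_x$ integrate over a fresh context. Unmarked norms are Euclidean. For adapted $Y_s\in[0,1]$, with probability at least $1-e^{-\beta}$,
$$\sum_{s\le t}Y_s\ge\tfrac12\sum_{s\le t}\mathbb E[Y_s\mid\mathcal H_{s-1}]-\beta\quad\text{for all }t.\tag{1}$$
This follows from Ville's inequality and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$.

Define the errors $e_{t,a}=\hat\mu_{t,a}-\mu_a$ and the counterfactual counts $n_{t,a}(x)=\#\{s<t:\phi_s(x)=a\}$.

**Lemma 1.** *There is an absolute constant $C_0$ such that, with probability at least $1-2/T$,*
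$$\sum_a\mathbb E_x[n_{t,a}\,e_{t,a}^2]\le C_0\beta\quad\text{for all }t\le T.$$

*Proof.* For $f$ in the approximating set, put $g_s=(f_{a_s}-\mu_{a_s})(x_s)$ and $\xi_s=r_s-\mu_{a_s}(x_s)$. By Hoeffding's lemma, $\exp\sum_s(2g_s\xi_s-g_s^2/2)$ is a supermartingale. Apply Ville's inequality, (1), and a union bound. With probability at least $1-2/T$, for all such $f$ and all $t$,
$$2\sum_{s<t} g_s\xi_s\le\tfrac12\sum_{s<t} g_s^2+\beta,\qquad \sum_a\mathbb E_x[n_{t,a}(f_a-\mu_a)^2]\le2\sum_{s<t} g_s^2+2\beta.$$
If $f$ is within $1/T$ of $\hat\mu_t$, least-squares optimality gives $\sum g_s^2\le2\sum g_s\xi_s+2$. Hence $\sum g_s^2\le2\beta+4$. Replacing $f$ by $\hat\mu_t$ changes the weighted squared error by at most 2. ∎

Let $\ell_t=\sum_a[\alpha_a-I_{t,a}-Q_{t,a}]_+$ be the total **clipping** in round $t$, and put $\Phi_t=\|Q_t\|^2/2$. The queue recursion gives
$$\Big|\sum_{s\le t}(I_{s,a}-\alpha_a)\Big|\le\|Q_{t+1}\|_1=\sum_{s\le t}\ell_s,\tag{2}$$
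$$0\le\langle Q_t,I_t-\alpha\rangle+\tfrac12\|I_t-\alpha\|^2-(\Phi_{t+1}-\Phi_t)\le\ell_t.\tag{3}$$
For constant $\eta$ and any estimates in $[0,1]$, the deterministic queue lemma of WKS (Appendix G) states that
$$Q_{t,a}\le A(1+1/\eta)+2.\tag{4}$$

For two agents, $D_t$ rises by $2\alpha_2-\ell_t\ge\alpha_2$ when agent 1 is selected. Otherwise it falls by $2\alpha_1-\ell_t\ge\alpha_1$. A round with clipping leaves one queue empty, so
$$\|Q_t\|_1\le\max_{s\le t}|D_s|.\tag{5}$$
Any price outside $[-1,1]$ determines the selection. For a nonincreasing schedule, induction therefore gives
$$|D_{t+1}|\le1/\eta_t+3.\tag{6}$$

## Appendix B. Analysis of Constant Penalties

### B.1 Proof of Proposition 1

Put $M=\lceil4C_0\beta/\zeta^3\rceil$. Call $(x,a)$ *new* at time $t$ if $n_{t,a}(x)<M$, and *old* otherwise. Define
$$u_t=P_X\{x:(x,\phi_t(x))\text{ is new}\},\qquad F_t=\{x:|e_{t,a}(x)|>\zeta\text{ for some old }(x,a)\}.$$
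Each $x$ is counted in at most $AM$ of the $u_t$, so $\sum_tu_t\le AM$. On the event of Lemma 1, $P_X(F_t)\le\zeta/4$ for all $t$.

Call round $t$ *exceptional* if $u_t>\zeta/(4L)$ or $P_X(F_t)>\zeta/4$. This property is determined by $\mathcal H_{t-1}$. The expected number of exceptional rounds is at most $4LAM/\zeta+2$.

Let $E_{t,a}$ be the set of $x$ such that $(x,a)$ is new at time $t$ and $a$ maximizes $\mu_a(x)-\eta Q_{t,a}$. We show that this set is rarely large.

*Step 1 (a run can occur).* Suppose $t\le T-L$ and $P_X(E_{t,a})\ge\zeta$. For $s$ in the block $[t,t+L)$, let
$$E'_s=\{x\in E_{t,a}\setminus F_s:\ \phi_s(x)\ne a\text{ and }(x,\phi_s(x))\text{ is old at time }s\}.$$
If $x\in E_{t,a}$ and $\phi_s(x)=a$, then $x$ is counted in $u_{s'}$ at the first $s'\ge t$ with $\phi_{s'}(x)=a$. So if no round in $[t,s]$ is exceptional,
$$P_X(E'_s)\ge\zeta-\sum_{s'=t}^su_{s'}-P_X(F_s)\ge\zeta/2.$$
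Condition successively on the rounds of the block. With probability at least $(\zeta/2)^L$ given $\mathcal H_{t-1}$, either the block contains an exceptional round or $x_s\in E'_s$ throughout it.

*Step 2 (a full run forces clipping).* Suppose $x_s\in E'_s$ throughout, and the total clipping in the block is at most 1. When $a'\ne a$ is selected at time $s$,
$$\mu_{a'}(x_s)+\zeta-\eta Q_{s,a'}\ge-\eta Q_{s,a},\qquad 1-\eta Q_{t,a}\ge\mu_{a'}(x_s)-\eta Q_{t,a'}.$$
Thus $Q_{a'}-Q_a$ has grown by at most $(1+\zeta)/\eta$ since time $t$. Apply this at the last selection of $a'$. Since $a$ is never selected, the number of selections of $a'$ is at most
$$(1+\zeta)/\eta+2+(\alpha_{a'}-\alpha_{\min})L.$$
Summing over $a'\ne a$ gives $L\le\kappa((1+\zeta)/\eta+2)$, a contradiction.

*Step 3 (counting).* By (2) and (4), at most $CL^2$ blocks have clipping above 1. Each exceptional round lies in at most $L$ blocks. Steps 1 and 2 therefore give
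$$\mathbb E\,\#\{t\le T:P_X(E_{t,a})\ge\zeta\}\le CL^2\beta(2/\zeta)^{L+4}.$$

The quantity $\rho_t$ is at most the sum of the absolute errors at the selected agent and at a maximizing agent. Hence $\rho_t\le2$ always. Moreover $\rho_t\le2\zeta$ unless $(x_t,a_t)$ is new or $x_t\in F_t\cup\bigcup_aE_{t,a}$. Summing the probabilities of these events proves the proposition. ∎

### B.2 Upper Bound in Theorem 1

We have $\frac12\|I_t-\alpha\|^2=v-\langle\alpha,I_t-\alpha\rangle$. By (2) and (4),
$$\tfrac12\sum_{t\le T}\|I_t-\alpha\|^2=vT+O(1+1/\eta).\tag{7}$$
The agent chosen by the optimal constrained policy has conditional expected queue $\langle Q_t,\alpha\rangle$. Comparing with this agent and using (3) gives
$$R_T\le\tilde R_T-\eta\,\mathbb E\sum_t\langle Q_t,I_t-\alpha\rangle\le\tilde R_T+v\eta T+C(1+\eta).$$

Fix $\varepsilon>0$, and take $\eta=(1+\varepsilon)\kappa\omega$ and $\zeta=1/\log T$. Proposition 1 gives
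$$\tilde R_T\le CT/\log T+T^{1/(1+\varepsilon)+o(1)}=o(\omega T).$$
Hence $R_T\le(1+\varepsilon+o(1))v\kappa\omega T$.

### B.3 Lower Bound for Large Penalties

Fix $\varepsilon\in(0,1/10)$ and suppose $\eta\ge(1-6\varepsilon)\kappa\omega$. Let context $x\in\{1,\dots,A\}$ have probability $\alpha_x$. Put $\mu_a(x)=\mathbf 1\{a=x\}$ and $\mathcal F=\{\mu\}$. The regret is the expected number of *mistakes* $a_t\ne x_t$, and each mistake goes to a shortest queue. By (2)–(4) and (7),
$$\mathbb E\sum_t(Q_{t,x_t}-Q_{t,a_t})\ge vT-C(1+1/\eta)^2.\tag{8}$$

Let $\mathcal K=\{q:\max q-\min q\le1/\eta\}$, and let $y_t$ be $Q_t$ minus its projection onto $\mathcal K$. The projection truncates the coordinates to a common interval. So $y_t$ is ordered like $Q_t$. Its coordinates sum to zero because $\mathcal K$ is invariant under adding constants.

If $y_t\ne0$, the context belonging to a longest queue produces a mistake. Therefore
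$$\mathbb E[\langle y_t,I_t-\alpha\rangle\mid\mathcal H_{t-1}]=\mathbb E[y_{t,a_t}-y_{t,x_t}\mid\mathcal H_{t-1}]\le-\alpha_{\min}\|y_t\|/\sqrt A.$$
The map $[\cdot]_+$ is nonexpansive and preserves $\mathcal K$, so $\|y_{t+1}\|\le\|y_t+I_t-\alpha\|$. Taylor's formula gives
$$\mathbb E[\|y_{t+1}\|^3\mid\mathcal H_{t-1}]\le\|y_t\|^3-\|y_t\|^2/C+C(1+\|y_t\|).$$
Summing yields $\sum_t\mathbb E\|y_t\|^2\le CT$.

The summand in (8) vanishes except at mistakes, where it is at most $1/\eta+2\|y_t\|$. With $r=R_T/T$, Cauchy–Schwarz gives $r/\eta+C\sqrt r\ge v-o(1)$. Thus either $r\ge\sqrt\omega$ or $r\ge(v-o(1))\eta$. In both cases $R_T\ge(1-6\varepsilon-o(1))v\kappa\omega T$.

### B.4 Lower Bound for Small Penalties

Suppose $\eta<(1-6\varepsilon)\kappa\omega$, and label the agents so that $\alpha_1=\alpha_{\min}$. There are two contexts:

- On the *common* context, every agent has mean 1.
- On the *rare* context, of probability $\theta\le\alpha_1$, agent 1 has mean $1-\varepsilon$ and the others have mean $1-2\varepsilon$.

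The class contains $\mu$ and a decoy, which differs only in giving agent 1 mean 0 on the rare context. Each rare task not given to agent 1 costs $\varepsilon$.

Draw agent 1's rewards on rare tasks in advance, and condition on the first being 0. This event has probability $\varepsilon$ and is independent of the contexts. After that reward, the estimate is the decoy until agent 1 receives a second rare task. If this happens at time $t$, then
$$\min_{a\ne1}Q_{t,a}-Q_{t,1}\ge(1-2\varepsilon)/\eta.$$

Let $V_s$ be the distance from $Q_s$ to the constant vectors, and put $\chi=\sqrt{A/(A-1)}$, so that $\kappa=1/(\alpha_1\chi^2)$. By Cauchy–Schwarz, $\min_{a\ne1}Q_{s,a}-Q_{s,1}\le\chi V_s$. Hence $V_t\ge(1-2\varepsilon)/(\chi\eta)$.

Clipping does not increase the distance to the constant vectors. So $V_{s+1}\le V_s+2$ and, when $V_s>0$,
$$V_{s+1}\le V_s+\big(\langle Q_s,I_s-\alpha\rangle+1\big)/V_s.$$
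When $V_s>1/(\varepsilon\alpha_1)$, this has two consequences:

- A common task goes to a shortest queue. The inner product is at most $-\alpha_1V_s$, and $V$ falls by at least $\alpha_1/2$.
- A rare task not given to agent 1 goes to a shortest remaining queue. The inner product is at most $\alpha_1\chi V_s$, and $V$ rises by at most $(1+\varepsilon)\alpha_1\chi$.

Consider the rounds strictly between $t$ and the last earlier time with $V\le1/(\varepsilon\alpha_1)$. Suppose they contain $j$ rare and $i$ common tasks. At most one of the rare tasks went to agent 1, so
$$j(1+\varepsilon)\alpha_1\chi-\frac{i\alpha_1}2\ge\frac{1-2\varepsilon}{\chi\eta}-\frac1{\varepsilon\alpha_1}-4.$$
For large $T$ this forces $j\ge j_0:=(1-4\varepsilon)\kappa/\eta$ and $i\le4j$. The probability that some $5j$ consecutive contexts include at least $j$ rare ones, for some $j\ge j_0$, is at most
$$T\sum_{j\ge j_0}(32\theta)^j.\tag{9}$$

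For $\theta=(\log T)^{-(1-\varepsilon)}$, (9) tends to zero because $(1-4\varepsilon)(1-\varepsilon)>1-6\varepsilon$. Hence $R_T\ge(1-o(1))\varepsilon^2\theta T$, which is much larger than $\omega T$. Letting $\varepsilon\downarrow0$ in B.2–B.4 gives the asymptotic formula.

Finally, suppose $\eta\le\kappa/(2\log T)$. Then (9) tends to zero for $\varepsilon=1/20$ and $\theta=\min(\alpha_1,1/100)$, so the regret is linear. ∎

## Appendix C. Upper Bound for the Decaying Schedule

Put
$$\delta=(\beta/T)^{1/5},\qquad \tau=T\delta^2=\beta/\delta^3,$$
so that $\eta_t=\tau/t$. The workload bound follows from (2), (5) and (6). For the regret bound we may assume that $\delta$ is below any given constant depending on $\alpha$, since otherwise $R_T\le T\le C\tau$. Write $p_t=P_X(\phi_t=1)$ and $e_t=\hat\Delta_t-\Delta$.

### C.1 The Price Overshoots

**Lemma 2.** *There is $\gamma=\gamma(\alpha)\in(0,1)$ with the following property. Fix $u\in[-1,1]$, $m\in[0,\alpha_1]$ and $J=\{k+1,\dots,2k\}$ with $2k\le T$. Put $U_t=(\lambda_t-u)/\eta_t$ and $B=1+k/\tau$. With probability at least $1-C/T$, the following implication holds. If $p_t\le\alpha_1-m$ at every $t\in J$ with $U_t\ge\gamma$, then*
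$$\#\{t\in J:U_t\le-\gamma\}\ge km/C-C\big(\sqrt{k\beta}+\beta+B^2\big).$$
*The same holds with the agents exchanged and $U_t$ replaced by $-U_t$.*

*Proof.* We prove the first version; the second is symmetric. Note that $U_t=D_t+b-ut/\tau$. By (2), (5) and (6), workload deviations and total clipping through round $2k$ are at most $CB$.

Let $J'\subseteq J$ be a deterministic union of at most $CB$ intervals. By Azuma's inequality, with probability at least $1-1/T$,
$$\sum_{t\in J'}p_t\ge\alpha_1|J'|-C(\sqrt{k\beta}+B^2).$$
Under the hypothesis, this implies
$$\#\{t\in J':U_t<\gamma\}\ge m|J'|-C(\sqrt{k\beta}+B^2).\tag{10}$$

*Case 1: $\alpha_{\min}=1/q$ for an integer $q$.* Here $D_t\in\mathbb Z/q$ and $b=1/(2q)$. Take $\gamma=1/(100q)$. Let $J'$ consist of the $t\in J$ for which $b-ut/\tau$ is at distance at least $\gamma$ from $\mathbb Z/q$. Put $z=|u|k/\tau\le B$.

If $z\le1/(8q)$, then $J'=J$. Otherwise $b-ut/\tau$ comes within $\gamma$ of at most $qz+2\le17qz$ lattice points, and stays near each for at most $2\gamma k/z+1$ rounds. In both cases $J'$ is a union of at most $CB$ intervals, and $|J'|\ge k/2-CB$. On $J'$, the inequality $U_t<\gamma$ implies $U_t\le-\gamma$. So (10) proves the claim.

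*Case 2: $1/\alpha_{\min}$ is not an integer.* Then $\alpha_2/\alpha_1$ is not an integer. Let $j=\lceil\alpha_2/\alpha_1\rceil$ and $y_i=2\alpha_2-2i\alpha_1$, so that $y_0,\dots,y_{j-1}>0>y_j$. Choose $\gamma\le\alpha_{\min}/2$ with $|y_i|\ge(j+3)\gamma$ for $0\le i\le j$. Define
$$K=\#\{t\in J:U_t\le-\gamma\},\qquad K_i=\#\{t\in J:|U_t-y_i|\le(i+2)\gamma\}.$$

We may assume $1/\tau\le\gamma/2$. Then in all but $CB$ rounds, $U_{t+1}-U_t$ is within $\gamma$ of $2(I_{t,1}-\alpha_1)$. Such a step from $(-\gamma,\gamma)$ lands below $-\gamma$ or within $2\gamma$ of $y_0$. Hence
$$\#\{t\in J:U_t<\gamma\}\le2K+K_0+CB.$$

For $i<j$, each round counted by $K_i$ has $U_t\ge\gamma$, so agent 2 is selected with conditional probability at least $\alpha_2$. Applying (1) to the indicators of these selections gives
$$K_{i+1}\ge\alpha_2K_i/2-\beta-CB.$$
Since $K_j\le K$, it follows that $K_0\le C(K+\beta+B)$. Now apply (10) with $J'=J$. ∎

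### C.2 Proof of Theorem 2(a)

We work on the event of Lemma 1 and of four applications of Lemma 2. Its complement has probability at most $C/T$.

*Step 1 (coarse accuracy everywhere).* Apply Lemma 2 with $u=0$, $k=\lfloor\gamma\tau/4\rfloor$ and $m=\alpha_1$. Here $\gamma\eta_t\ge2$ on $J$, so $U_t\ge\gamma$ implies $p_t=0$. The error terms are $O(\tau\delta^{3/2})$. Thus at least $\tau/C$ rounds have $\lambda_t\le-2$, and hence $\phi_t\equiv1$. The same holds for agent 2, and Lemma 1 gives
$$\mathbb E_x[e_{t,a}^2]\le C\beta/\tau=C\delta^3\qquad(t>\tau).\tag{11}$$
Put $w=\gamma\delta/12$. For $t>\tau$, (11) implies
$$P_X(|e_t|>w)\le C\delta,\qquad \mathbb E_x[\,|e_t|;\ |e_t|>w/2\,]\le C\delta^2.\tag{12}$$

*Step 2 (finer accuracy near the margin).* Choose $\lambda^\star\in[-1,1]$ with $P_X(\Delta>\lambda^\star)\le\alpha_1\le P_X(\Delta\ge\lambda^\star)$. An optimal policy selects agent 1 with a probability $\pi^\star(x)$ that equals 1 when $\Delta>\lambda^\star$ and 0 when $\Delta<\lambda^\star$. Define
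$$W=\{|\Delta-\lambda^\star|\le w\},\qquad m_1=\mathbb E_x[\pi^\star;W],\qquad m_2=\mathbb E_x[1-\pi^\star;W],\qquad n=\lceil\tau/\delta\rceil.$$
We claim that there are sets $G_1,G_2$ such that, for $t>2n$,
$$\mathbb E_x[e_{t,a}^2;W\setminus G_a]\le\frac{C\delta^4}{m_a+\delta},\qquad \mathbb E_x[\,|e_{t,a}|;G_a]\le C\delta^2.\tag{13}$$

By symmetry take $a=1$. Let $C_1$ be a sufficiently large constant. If $m_1\le C_1\delta$, then (11) gives (13) with $G_1=\emptyset$.

Otherwise apply Lemma 2 with $u=\lambda^\star$, $k=n$ and $m=m_1/2$. Now $\gamma\eta_t\ge3w$ on $J$. When $U_t\ge\gamma$, (12) gives
$$p_t\le P_X(\Delta>\lambda^\star+w)+P_X(|e_t|>w)\le\alpha_1-m_1+C\delta\le\alpha_1-m_1/2.$$
The error terms are $O(n\delta^2)$. So the set $J_1$ of rounds $s\in J$ with $\lambda_s\le\lambda^\star-3w$ has at least $nm_1/C$ elements.

In each such round, $\phi_s(x)=1$ for every $x\in W$ with $|e_s(x)|\le w$. Let $G_1$ be the set of $x$ with $|e_s(x)|>w$ for more than half of the $s\in J_1$. By (12) and Markov's inequality, $P_X(G_1)\le C\delta$.

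On $W\setminus G_1$ we have $n_{t,1}\ge nm_1/C$. Lemma 1 and $\beta/n\le\delta^4$ give the first part of (13). Cauchy–Schwarz and (11) give the second.

*Step 3 (a self-bounding inequality).* Put $h_t=\mathbf 1\{\phi_t=1\}-\pi^\star$, so that $\mathbb E_xh_t=p_t-\alpha_1$. Define
$$g_t=-\mathbb E_x[(\Delta-\lambda^\star)h_t]=\mathbb E_x[\,|\Delta-\lambda^\star|\,|h_t|\,].$$
Greedy selection gives $(\hat\Delta_t-\lambda_t)h_t\ge0$ pointwise. Therefore
$$g_t\le\mathbb E_x[e_th_t]+(\lambda^\star-\lambda_t)(p_t-\alpha_1).\tag{14}$$

Let $t>2n$. Outside $W$, split according to whether $|e_t|\le w/2$. By (12), the contribution to $\mathbb E_x[e_th_t]$ is at most $g_t/2+C\delta^2$.

We also have $\mathbb E_x[|h_t|;W^c]\le g_t/w$. The pointwise bounds $|h_t|\le h_t+2\pi^\star$ and $|h_t|\le-h_t+2(1-\pi^\star)$ then give
$$\mathbb E_x[\,|h_t|;W]\le2m_a+g_t/w\pm(p_t-\alpha_1),$$
with the plus sign for $a=1$ and the minus sign for $a=2$.

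Set $\nu_a=w\delta/(8(m_a+\delta))\le w/8$. Using $|e_{t,a}h_t|\le e_{t,a}^2/(4\nu_a)+\nu_a|h_t|$ and (13), we obtain
$$\mathbb E_x[\,|e_{t,a}h_t|;W]\le C\delta^2+g_t/8\pm\nu_a(p_t-\alpha_1).$$
Altogether,
$$\mathbb E_x[e_th_t]\le\tfrac34g_t+C\delta^2+(\nu_1-\nu_2)(p_t-\alpha_1).\tag{15}$$

*Step 4 (summation).* By (11), the rounds $t\le2n$ contribute at most $2\tau+Cn\delta^{3/2}\le C\tau$ to $\sum_t\mathbb E_x[e_th_t]$. The failure event adds $O(1)$ in expectation.

The numbers $\nu_a$ and $\lambda^\star$ are deterministic. Over any fixed interval of rounds, the workload bound gives $|\mathbb E\sum_t(p_t-\alpha_1)|\le C\tau$.

Next, $D_t(I_{t,1}-\alpha_1)=\langle Q_t,I_t-\alpha\rangle$, so (3) gives
$$-\mathbb E\sum_t\lambda_t(p_t-\alpha_1)\le2\sum_t\eta_t+\mathbb E\sum_t\eta_t(\Phi_t-\Phi_{t+1})\le C\tau\log T.$$
The last sum is nonpositive because $\eta_t$ decreases and $\Phi_1=0$.

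Summing (14) and using (15) yields $\frac14\mathbb E\sum_tg_t\le C\tau\log T$. Finally,
$$R_T=\mathbb E\sum_tg_t-\lambda^\star\,\mathbb E\sum_t(p_t-\alpha_1)\le C\tau\log T.\qquad∎$$

## Appendix D. Lower Bound for Every Schedule

Let $d=\lfloor\log_2N\rfloor$ and $\delta=(d/T)^{1/5}\le T^{-1/10}$. The class has one model for each $\sigma\in\{\pm1\}^d$. We use two context distributions, $P^0$ and $P^1$.

| Context | $(\mu_1,\mu_2)$ | $P^0$ | $P^1$ |
|---|---|---|---|
| $1$ | $(1,0)$ | $\alpha_1$ | $\alpha_1-\delta$ |
| $2$ | $(0,1)$ | $\alpha_2$ | $0$ |
| $0$ (neutral) | $(1,1)$ | $0$ | $\alpha_2$ |
| $x^{(i)}$, $i\le d$ (rare) | $(\frac12+\sigma_i\delta,\frac12)$ | $0$ | $\delta/d$ |

Under either distribution, the capacities allow every task to go to a best agent. The regret is therefore the expected sum of $|\Delta(x_t)|$ over tasks given to the worse agent.

Fix any $\sigma$ with at least $d/2$ positive entries, and let $R$ be the larger of the regrets under $P^0$ and $P^1$. Suppose that $R\le\varepsilon T\delta^2$ for a small constant $\varepsilon=\varepsilon(\alpha)$. We derive a contradiction. Write $Z_t=D_t+b$.

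*Step 1 (queue sizes).* When $D_t>1$, queue 1 is not clipped and the price is positive. Agent 1 can then receive only context 1 or rare contexts, which have total mass $\alpha_1$. So the increments of $D_t$ above level 1 are bounded by those of a centered random walk with bounded steps. Doob's inequality gives $\mathbb E\max_tD_t\le C\sqrt T$. Under $P^0$ the same argument applies to $-D_t$.

Under $P^1$, let $\mathcal E$ be the event that no $l=\lceil100/\alpha_2\rceil$ consecutive rounds contain more than 30 rare contexts. Then $\Pr(\mathcal E^c)\le CT\delta^{31}\le C/T^2$.

While $Z_t<0$, each non-rare task raises it by at least $\alpha_2$, and each rare task lowers it by at most 2. A stretch of negative values starts at or above $-2$. On $\mathcal E$, it therefore ends within $l$ rounds and never goes below $-62$.

By (2) and (5), we conclude that $\mathbb E\sum_t\ell_t\le C\sqrt T$ under both distributions.

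*Step 2 (few rounds have a large penalty).* Put $K=62/\delta$ and $S=\{t\le T:\eta_t\ge1/K\}$. Work under $P^0$. If $t\in S$ and $|Z_t|>K$, both contexts go to the same agent. Hence
$$\sum_{t\in S}\Pr(|Z_t|>K)\le R/\alpha_{\min}.$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=(K+2)^{-1}\mathbf 1_{[-K-2,K+2]}$. This function is convex and 1-Lipschitz. The increment of $Z_t$ differs from the centered variable $2(\mathbf 1\{x_t=1\}-\alpha_1)$ by at most $2\cdot\mathbf 1\{a_t\ne x_t\}+\ell_t$. Summing the expected increments of $\psi(Z_t)$ gives
$$\frac{2\alpha_1\alpha_2}{K+2}\sum_t\Pr(|Z_t|\le K)\le\mathbb E|Z_{T+1}|+2R+\mathbb E\sum_t\ell_t.$$
Combining the last two displays,
$$\delta|S|\le C(R+\sqrt T).\tag{16}$$

*Step 3 (the price is rarely negative in those rounds).* From now on work under $P^1$. Define the reflected walk
$$Y_1=0,\qquad Y_{t+1}=\big[Y_t+2(\mathbf 1\{x_t=1\}-\alpha_1)\big]_+.$$
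Its unreflected steps have mean $-2\delta$, so its expected clipping through time $t$ is at most $2\delta t+C\sqrt t$. Each visit to zero produces expected clipping at least $2\alpha_1\alpha_2$.

The law of $Y_t$ is that of a running maximum, so $\Pr(Y_t=0)$ is nonincreasing. It follows that $\Pr(Y_t=0)\le C(\delta+t^{-1/2})$. From $[0,64]$, the walk is at zero after $\lceil32/\alpha_1\rceil$ steps with probability at least $1/C$. Thus
$$\Pr(Y_t\le64)\le C(\delta+t^{-1/2}).\tag{17}$$

Let $G_t=[Y_t-Z_t-62]_+$, so that $G_1=0$. On $\mathcal E$, we have $G_{t+1}=0$ whenever $Y_{t+1}=0$. If $Z_t<0$, $Y_t>64$ and $x_t=0$, then $G_t>2$ and agent 1 is selected. Consequently, on $\mathcal E$,
$$G_{t+1}-G_t\le2\cdot\mathbf 1\{x_t=1,\ a_t=2\}+\ell_t-2\cdot\mathbf 1\{Z_t<0,\ Y_t>64,\ x_t=0\}.$$
Summing and taking expectations gives $\alpha_2\sum_t\Pr(Z_t<0,\ Y_t>64)\le R+C\sqrt T$. Together with (16) and (17), this yields
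$$\sum_{t\in S}\Pr(Z_t<0)\le C(R+\sqrt T).\tag{18}$$

*Step 4 (wrong estimates survive).* Call a round a *test* if a rare context goes to agent 1 although its estimated gap is $-\delta$. A test requires $\eta_tZ_t\le-\delta$. So either $Z_t<-62$, or $t\in S$ and $Z_t<0$. Both events are determined before $x_t$ arrives. By Step 1 and (18), the expected number of tests is at most $C\delta(R+\sqrt T)$.

Draw agent 1's rewards on each $x^{(i)}$ in advance, and put $k=\lceil\delta^{-2}\rceil$. Least squares estimates the gap on $x^{(i)}$ as $-\delta$ whenever the observed rewards average less than $1/2$.

Suppose $\sigma_i=1$ and $k/2\le j<k$. By the Berry–Esseen theorem, for large $T$ the first $j$ rewards average less than $1/2$ with probability at least $1/50$. Let $B_i$ be the event that this happens for at least $k/300$ values $j<k$. The reverse Markov inequality gives $\Pr(B_i)\ge1/100$.

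Let $N_i$ count the tasks of type $x^{(i)}$ given to agent 1. On $B_i\cap\{N_i\ge k\}$, at least $k/300$ of them are tests. For large $T$ and small $\varepsilon$,
$$\sum_{i:\sigma_i=1}\Pr(B_i,\ N_i\ge k)\le C\delta^3(R+\sqrt T)\le C\varepsilon d\le d/400.$$
Therefore $\sum_{i:\sigma_i=1}\Pr(N_i<k)\ge d/400$.

The number of arrivals of $x^{(i)}$ is binomial with mean $T\delta/d=\delta^{-4}$. It exceeds $\delta^{-4}/2$ with probability $1-o(1)$. Hence
$$R\ge\delta\cdot\frac d{800}\Big(\frac{\delta^{-4}}2-k\Big)\ge\frac{T\delta^2}{2000}.$$
This is a contradiction once $\varepsilon<1/2000$. Since $T\delta^2=T^{3/5}d^{2/5}$, Theorem 2(b) follows.

The argument covers at least half of all $\sigma$, and every regret here is nonnegative. So under one of $P^0$ and $P^1$, the Bayesian regret for uniformly random $\sigma$ is at least $\varepsilon T\delta^2/4$. ∎
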